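# Integrally continuous selections with no speed limit

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sussmann's very non-smooth maximum principle applies to differential inclusions through a selection theorem. An almost lower semicontinuous map with nonempty closed values, subject to a local integrability condition, has selections that are integrally continuous along arcs of limited speed. We study how far this can be improved in finite dimensions. The speed limit can be removed: one selection is continuous in the state at almost every point of every absolutely continuous arc, and of every path in a prescribed σ-compact subset of $L^1$. For paths with coordinates in a class $B$ stable under addition of constants, such selections always exist if and only if some measurable function agrees with no member of $B$ on a set of positive measure. For bounded maps that are Lipschitz in the state, the integrated oscillation in the $\delta$-tube about each absolutely continuous arc can be made $O(\delta\log(1/\delta))$. This order is optimal among bounds independent of the target space. An example with values in $\mathbb R^4$ excludes every bound $O(\delta\log^\theta(1/\delta))$, $\theta<1/2$, that is uniform over constant arcs.

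## I. INTRODUCTION

In [1], [2], Sussmann obtained a maximum principle with state constraints for vector fields that may be discontinuous in the state. The fields must be "co-IBIC": for some integrable bound $k$ for $f$, the integral $\int f(\xi(t),t)\,dt$ must depend continuously on $\xi$, as long as $\xi$ has speed at most $k$. Hamiltonian maximization is asserted at "points of approximate continuity." The link with differential inclusions is [1, Proposition 4.4] (cf. [3]), which supplies co-IBIC selections of almost lower semicontinuous maps with one prescribed point of approximate continuity.

The speed limit is a real restriction. The scalar field $f=-\mathbf 1_{\{x>2t\}}$ is co-IBIC, yet $\dot x=f(x,t)+5/2$ has no solution starting from $x(0)=0$. A speed limit is also present in Bressan's directionally continuous selections [4]. The selections of Antosiewicz and Cellina [5], Fryszkowski [6], and Bressan and Colombo [7] cover larger families of arcs, but they are operators on a function space and need not be given by a vector field.

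We ask along which families of arcs, and with what modulus, a single vector field can serve. We show that it can serve for all absolutely continuous and all Hölder arcs at once, while retaining the conclusion of [1, Proposition 4.4]. For families defined by a condition on the coordinates that is stable under addition of constants, the only obstruction is a property of Lusin type. For Lipschitz set-valued maps we obtain a modulus with a logarithmic loss, and we prove that a loss cannot be avoided, even by the operators of [5]–[7].

Section II relates the continuity notions of [1] to a pointwise one. The selections are constructed in §III and the counterexamples in §IV. The main theorems are in §V.

*Remark 1.1:* Our selections jump only on the walls of a dyadic grid, and the grid is shaken so irregularly that no arc of the family can stay on a wall. Several ingredients are borrowed. The successive approximations are those of Michael's zero-dimensional selection theorem [8], and selections continuous for a finer topology are studied in [4], [9], [10]. The use of an irregular path with bounded occupation densities is suggested by regularization by noise [11]. Shifted grids and the count of cuts at each scale are familiar in metric approximation [12], [13]. The orthogonal perturbations in §IV follow the idea behind Laakso-type examples [14]. ∎

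## II. NOTATION AND BACKGROUND

Throughout, $X=\mathbb R^n$ with the maximum norm $|\cdot|$, and $Y$ is a finite-dimensional normed real linear space (abbr. FDNRLS). A *path* is a measurable map $[0,1]\to X$, and an *arc* is a continuous path. We use freely Lusin's theorem, the measurability of analytic sets, and the Jankov–von Neumann theorem: an analytic subset of a product of Polish spaces has a measurable section over its projection [15].

**Fields.** A *field* is a map $f:X\times[0,1]\to Y$ that is Borel outside a null set of times and is such that, for each $r$, $\|f(x,t)\|$ is bounded on $|x|\le r$ by an integrable function of $t$. We write

$$o_f(x,t;\delta)=\sup_{|h|\le\delta}\|f(x+h,t)-f(x,t)\|,$$

$$\Omega_f(\xi,\delta)=\int_0^1 o_f(\xi(t),t;\delta)\,dt,\qquad \mathcal I_f(\xi)=\int f(\xi(t),t)\,dt .$$

For compact $K\subset X\times[0,1]$, $\mathrm{Arc}_k(K)$ is the set of absolutely continuous maps $\xi$, defined on compact subintervals, with graph in $K$ and $|\dot\xi|\le k$. Convergence in this set means convergence of the endpoints of the domains and uniform convergence of the extensions by constants. We call $f$ *integrally continuous* (IC) on this set if $\mathcal I_f$ is continuous on it. A point $(x_*,t_*)$ is a *point of approximate continuity* (PAC) if

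$$\lim_{\beta,\rho\downarrow0}\ \frac1\rho\int_{t_*-\rho}^{t_*+\rho}\ \sup_{|x-x_*|\le\beta}\|f(x,t)-f(x_*,t_*)\|\,dt=0. \tag{1}$$

For fields, these definitions are equivalent to those of [1].

**Admissible maps.** A set-valued map $F$ from $X\times[0,1]$ to $Y$, with nonempty closed values, is *admissible* if

1. there are compact sets $T_l$, with union of full measure, such that $F$ is lower semicontinuous on each $X\times T_l$;
2. $m_r(t)=\sup_{|x|\le r}\operatorname{dist}(0,F(x,t))$ is integrable for each $r$.

These are the hypotheses of [1, Proposition 4.4]. Lower semicontinuity means that each function $\operatorname{dist}(y,F(\cdot,\cdot))$ is upper semicontinuous. A *selection* of an admissible map is always required to be a field. Lipschitz conditions on set-valued maps refer to the Hausdorff distance.

*Definition 2.1:* A path $\xi$ is *regular* for $f$ if $f(\cdot,t)$ is continuous at $\xi(t)$ for almost every $t$. We call $f$ *$\mathcal S$-regular* if every path in the family $\mathcal S$ is regular for $f$. ∎

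*Proposition 2.2:* For a field $f$ and an arc $\xi$, the following are equivalent:

(a) $\xi$ is regular for $f$;

(b) $\mathcal I_f:C^0([0,1],X)\to Y$ is continuous at $\xi$;

(c) $(\xi(t),t)$ is a PAC for almost every $t$.

If all absolutely continuous arcs are regular, then $f$ is IC on $\mathrm{Arc}_k(K)$ for every $k$ and $K$.

*Proof.* Dominated convergence gives (a)⇒(b) and the last assertion.

Suppose (a) fails. Then there are a linear functional $\ell$, a number $c>0$, and a set $E$ of positive measure such that

$$\sup_{|h|\le\beta}\ell\big(f(\xi(t)+h,t)-f(\xi(t),t)\big)>c\qquad(t\in E,\ \beta>0).$$

For each $\beta$, measurable selection gives a path $h$, with $|h|\le\beta$ and $h=0$ off $E$, such that $\ell(\mathcal I_f(\xi+h)-\mathcal I_f(\xi))\ge c\operatorname{meas}E$. By changing $h$ on a set of small measure we make it continuous, keep $|h|\le\beta$, and lose at most half of this bound. So (b) fails.

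Now put $g(t)=f(\xi(t),t)$, $o_i(t)=o_f(\xi(t),t;1/i)$ and $o_\infty=\lim o_i$. Let $t_*$ be a Lebesgue point of all these functions. For fixed $i$ and small $\beta,\rho$, the integrand in (1), with $x_*=\xi(t_*)$, is at most $o_i(t)+\|g(t)-g(t_*)\|$. For fixed $\beta$ and small $\rho$, it is at least $o_\infty(t)/2$. Hence (1) holds exactly when $o_\infty(t_*)=0$, which proves (a)⇔(c). ∎

## III. AVOIDING FUNCTIONS AND MOVING GRIDS

*Definition 3.1:* A measurable function $\varphi:[0,1]\to\mathbb R$ *avoids* a set $B$ of measurable functions if $\operatorname{meas}\{\varphi=\zeta\}=0$ for every $\zeta\in B$. ∎

**An explicit avoiding function.** Let $d_i(t)$ be the binary digits of $t$, and let $E_N$ denote averaging over the dyadic intervals of length $2^{-N}$. Given integers $N_j\ge3j$ with $N_{j+1}\ge N_j+2$, put

$$\varphi=\sum_{j\ge1}2^{-j}(d_{N_j+1}+d_{N_j+2}),\qquad D(\zeta)=1+\sum_{j\ge1}4^j\|\zeta-E_{N_j}\zeta\|_{L^1}. \tag{2}$$

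*Proposition 3.2:* If $D(\zeta)<\infty$ and $A\subset\mathbb R/\mathbb Z$ is a Borel set, then

$$\operatorname{meas}\{t:\zeta(t)-\varphi(t)\in A \bmod 1\}\le D(\zeta)\operatorname{meas}A. \tag{3}$$

Moreover, $D(\zeta)\le1+\operatorname{Var}\zeta$. For any σ-compact subset of $L^1$, the $N_j$ can be chosen so that $D$ is finite on it.

*Proof.* Let $\varphi_j$ be the tail of the series for $\varphi$ that starts with the $j$-th term. It is the sum of two independent variables, uniform on $[0,2^{1-j}]$, and is independent of the first $N_j$ digits. Its density $p_j$ modulo 1 equals 1 if $j=1$, and is a tent function with Lipschitz constant $4^{j-1}$ if $j\ge2$.

The function $\varphi-\varphi_j$ depends only on the first $N_j$ digits. If $w$ does too, then $w-\varphi$ has, modulo 1, the density

$$y\mapsto\int_0^1p_j\big(w-(\varphi-\varphi_j)-y\big)\,dt .$$

Let $q_j$ be the density of $E_{N_j}\zeta-\varphi$. Then $q_1=1$. Applying the formula with index $j+1$ to both $E_{N_j}\zeta$ and $E_{N_{j+1}}\zeta$ gives

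$$\|q_{j+1}-q_j\|_\infty\le4^j\|E_{N_{j+1}}\zeta-E_{N_j}\zeta\|_{L^1}\le4^j\|\zeta-E_{N_j}\zeta\|_{L^1}.$$

So $q_j\le D(\zeta)$. Since $E_{N_j}\zeta\to\zeta$ almost everywhere, Fatou's lemma gives (3) for open $A$. Outer regularity gives it in general.

The bound by the variation follows from $\|\zeta-E_N\zeta\|_{L^1}\le2^{-N}\operatorname{Var}\zeta$. Finally, given increasing compact sets $\mathcal K_j\subset L^1$, choose $N_j$ so that $\|\zeta-E_{N_j}\zeta\|_{L^1}\le8^{-j}$ on $\mathcal K_j$. ∎

**An example without compactness.** Let $\mathbb A$ be the algebra of absolutely convergent Fourier series on $[0,1]$. The next fact is known from the work of Katznelson and Olevskii (cf. [16]). We include a short proof.

*Proposition 3.3:* Some measurable function avoids the real members of $\mathbb A$.

*Proof.* Write $e(s)=e^{2\pi is}$ and $\Phi_m(s)=|m^{-1}\sum_{l=0}^{m-1}e(ls)|^2$. This trigonometric polynomial has constant term $1/m$, and $\Phi_m(0)=1$. Let $O_m$ be the set of real $\varphi\in L^1$ such that, for some integer $N$,

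$$\sup\Big\{\int_0^1\Phi_m(N(\varphi-\zeta))\,dt:\ \zeta\text{ real},\ \|\zeta\|_{\mathbb A}\le m\Big\}<2/m .$$

This set is open. To see that it is dense, fix $\varphi_0$ and a large $N$, and let $\varphi=\varphi_0+\{\lambda t^2\}/N$, where the braces denote the fractional part. The nonconstant terms of the integrand are fixed multiples of

$$e(l\lambda t^2)\,e(lN\varphi_0)\,e(-lN\zeta),\qquad 0<|l|<m.$$

The last factor has $\mathbb A$-norm at most $e^{2\pi m^2N}$. For every $g\in L^1$, the Fourier coefficients of $e(l\lambda t^2)g$ tend to zero uniformly as $\lambda\to\infty$. This is van der Corput's lemma for step functions, and follows in general by approximation. Hence $\varphi\in O_m$ for large $\lambda$.

By Baire's theorem, some $\varphi$ lies in every $O_m$. For each real $\zeta\in\mathbb A$, we then have $\operatorname{meas}\{\varphi=\zeta\}\le2/m$ for all large $m$. ∎

**Selections adapted to a moving grid.** Let $\varphi$ be any measurable real function. A *dyadic cube of level* $j\in\mathbb Z$ is a set $Q=2^{-j}(z+[0,1)^n)$ with $z\in\mathbb Z^n$. We call $Q_t=Q+(\varphi(t),\dots,\varphi(t))$ a *$t$-cube*. Let $W_t$ be the set of $x$ for which some $x_i-\varphi(t)$ is a dyadic rational.

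The $t$-cubes form a base of a topology $\tau_t$ in which they are open and closed. A point outside $W_t$ has the same neighborhoods in $\tau_t$ as in the usual topology.

*Proposition 3.4:* Let $F$ be admissible, $\xi_*$ an arc, and $v$ an integrable function with $v(t)\in F(\xi_*(t),t)$ for all $t$. Let $\Lambda$ be a measurable, integrably bounded map from $[0,1]$ to the nonempty compact subsets of $\mathrm{Lin}(X,Y)$. Put

$$\mu(r,t)=\sup_{|h|\le r}\operatorname{dist}\big(v(t)+\Lambda(t)h,\ F(\xi_*(t)+h,t)\big).$$

Then $F$ has a selection $f$ with $f(\xi_*(t),t)=v(t)$ such that, for almost every $t$, $f(\cdot,t)$ is continuous at every point outside $W_t$ and, for all $h$,

$$\operatorname{dist}\big(f(\xi_*(t)+h,t),\ v(t)+\Lambda(t)h\big)\le3\mu(4|h|,t)+12|h|^2. \tag{4}$$

*Proof.* Choose the sets $T_l$ so that $\varphi$, $v$ and $\Lambda$ are also continuous on each of them. At the remaining times, choose $f$ arbitrarily, subject to $f\in F$ and $f(\xi_*(t),t)=v(t)$. From now on $t\in\bigcup_l T_l$.

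Let $U_j$ be the union of the level-$j$ $t$-cube containing $\xi_*(t)$ and its $3^n-1$ neighbors. These sets decrease with $j$. For $x=\xi_*(t)+h$ with $h\neq0$, let $j$ be the largest integer such that $x\in U_j$. Then $2^{-j-1}\le|h|\le2^{1-j}$. Put

$$R(x,t)=\mu(2^{1-j},t)+4^{-j}.$$

This function is $\tau_t$-locally constant on $X\setminus\{\xi_*(t)\}$, and

$$\mu(|h|,t)<R(x,t)\le\mu(4|h|,t)+4|h|^2 .$$

Enumerate the pairs $(Q,y)$, where $Q$ is a dyadic cube and $y$ belongs to a fixed countable dense subset of $Y$. Let $f_0(x,t)$ be the $y$ of the first pair such that $x\in Q_t$ and both numbers

$$\max_{x'\in\overline{Q_t}}\operatorname{dist}(y,F(x',t)),\qquad \max_{x'\in\overline{Q_t}}\operatorname{dist}\big(y,\ v(t)+\Lambda(t)(x'-\xi_*(t))\big) \tag{5}$$

are less than $R(x,t)$. Such a pair exists. Indeed, some point of $F(x,t)$ is at distance less than $R$ from $v(t)+\Lambda(t)h$. We take $y$ near that point and then, by semicontinuity, a small $Q$.

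Given $f_i$ with $\operatorname{dist}(f_i,F)<2^{-i}R$, let $f_{i+1}(x,t)$ be the $y$ of the first pair such that

$$x\in Q_t,\qquad\|y-f_i(x,t)\|<2^{-i}R(x,t),$$

and the first number in (5) is less than $2^{-i-1}R(x,t)$. Such a pair exists for the same reason.

Each $f_i(\cdot,t)$ is $\tau_t$-locally constant. This follows by induction, because near a given point $R$, the preceding approximation, and the indicators of the finitely many cubes examined are all constant. Therefore $f=\lim f_i$ is $\tau_t$-continuous off $\xi_*(t)$, takes values in $F$, and satisfies $\|f-f_0\|\le2R$. This gives (4). Put $f(\xi_*(t),t)=v(t)$. Lower semicontinuity gives $\mu(r,t)\to0$ as $r\to0$, so $f(\cdot,t)$ is also continuous at $\xi_*(t)$.

On each $T_l$, the functions $\mu(r,\cdot)$ and (5) are upper semicontinuous in $t$. Hence $R$, the $f_i$, and $f$ are Borel. Finally, $\mu(r,\cdot)$ is integrable by admissibility, so (4) shows that $f$ is a field. ∎

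## IV. TWISTED SET-VALUED MAPS

In this section $n=2$ and the maps do not depend on time.

**A piecewise affine square root.** The diagonals and the curve $|x|=1/2$ cut $[-1,1]^2$ into four triangles and four trapezoids. Cut each trapezoid along a diagonal, to obtain twelve triangles. Let $v_0,\dots,v_3,v_4=v_0$ be the corners of the inner square, in cyclic order.

In the sector between $v_l$ and $v_{l+1}$, define $p$ with values in $\mathbb C$ to be affine on each triangle, zero at the origin and at the outer corners, and equal to $e^{i\pi l/4}$ at $v_l$ and $e^{i\pi(l+1)/4}$ at $v_{l+1}$. These definitions agree on three half-diagonals and are opposite on the fourth. So $P(x)=\{p(x),-p(x)\}$ is continuous and equals $\{0\}$ on the boundary. Moreover,

$$w/2\le|p|\le w,\qquad\text{where } w(x)=2\min(|x|,1-|x|), \tag{6}$$

because $w$ is the sum of the barycentric coordinates attached to the vertices $v_l$.

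For a square $Q$ with center $x_Q$ and side $r$, put

$$P_Q(x)=rP\big(2(x-x_Q)/r\big),\qquad \mathcal R_Q=\{x:\ r/8\le|x-x_Q|\le3r/8\}.$$

The affine pieces of $P_Q$ have Lipschitz constant at most an absolute constant $L_1\ge2$. On the ring $\mathcal R_Q$ the two values are at least $r/2$ apart, and one turn around the ring exchanges them.

**Counting cuts.** Let $F$ be defined on $[0,1]^2$, and let $L\ge2$. For $j=1,\dots,J$, let $0<a_j\le r_j$, with $a_{j+1}\le a_j/2$. Let $\mathcal G_j$ be a family of nonoverlapping subsquares of side $r_j$ and total area at least $1/2$. We consider the following condition.

**(TW)** For each $Q\in\mathcal G_j$ there are a linear map $\Pi$ of norm at most 1 and an $L$-Lipschitz finite-valued map $H$ on $\mathcal R_Q$ such that

- distinct points of $H(x)$ are at least $a_j/2$ apart;
- every point of $\Pi F(x)$ is within $a_j/16$ of $H(x)$;
- $H$ has no continuous selection along any loop that winds once around the ring.

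*Proposition 4.1:* Assume (TW), and let $0<\delta\le a_J/(16L)$. Let $\Gamma$ be the part of any translate of $\delta\mathbb Z^2$ that lies in $[0,1]^2$. If $s(x)\in F(x)$ for all $x\in\Gamma$, then

$$\sum_{\text{edges }xx'\text{ of }\Gamma}\|s(x)-s(x')\|\ \ge\ \frac1{128\,\delta}\sum_{j=1}^J\frac{a_j}{r_j}. \tag{7}$$

*Proof.* Let $Q\in\mathcal G_j$, and take a lattice point within $\delta$ of $x_Q$. Since $r_j\ge32\delta$, the ring contains at least $r_j/(4\delta)-3\ge r_j/(8\delta)$ disjoint square lattice loops centered at that point.

We claim that each loop has an edge with $\|s(x)-s(x')\|\ge a_j/4$. Suppose not, and choose $\tilde s(x)\in H(x)$ within $a_j/16$ of $\Pi s(x)$ at each vertex. Along an edge $xx'$, $H$ has exactly one point within $a_j/16$ of $\tilde s(x)$. By the Lipschitz and separation conditions, this point moves continuously. At $x'$ it is within $7a_j/16$ of $\tilde s(x')$, and hence equals $\tilde s(x')$. We obtain a continuous selection along the loop, contrary to (TW).

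There are at least $1/(2r_j^2)$ squares in $\mathcal G_j$. So at least $1/(16r_j\delta)$ edges have an increment of at least $a_j/4$. For every $u\ge0$ we have $\sum_ja_j\mathbf 1_{\{u\ge a_j/4\}}\le8u$. Summing this over the increments gives (7). ∎

**The two examples.**

*Example 4.2:* Let $Y=\mathbb C^J$, normed by the largest modulus of a coordinate. Let $a_j=r_j=2^{-j}$, and let $\mathcal G_j$ consist of all dyadic subsquares of that side. Put $H_j=P_Q$ on each $Q\in\mathcal G_j$, and $F=H_1\times\dots\times H_J$. Then $F$ is $L_1$-Lipschitz. It satisfies (TW) with $L=L_1$ and with $\Pi$ the $j$-th coordinate. The sum on the right of (7) equals $J$. ∎

*Proposition 4.3:* There are $L\ge2$, an integer $M$, and an $L$-Lipschitz map $F$ from $[0,1]^2$ to the nonempty compact subsets of Euclidean $\mathbb R^4$, equal to $\{0\}$ on the boundary, that satisfies (TW) for every $J$ with

$$r_1=1,\qquad r_{j+1}=\frac{r_j}{Mj^2},\qquad a_j=\sigma_jr_j,\qquad\sigma_j=\frac1{\sqrt j\,\log(j+2)} .$$

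*Proof.* Let $\mathcal G_1=\{[0,1]^2\}$. To obtain $\mathcal G_{j+1}$, divide each $Q\in\mathcal G_j$ into squares of side $r_{j+1}$. Keep those at distance at least $r_{j+1}$ from all sides of the twelve triangles of $Q$. The fraction of area discarded is at most $C/(Mj^2)$, with $C$ absolute. Fix $M\ge17$ so large that every $\mathcal G_j$ has area at least $1/2$.

Start with $F_0=\{0\}$. Suppose that, over each $Q\in\mathcal G_j$, $F_{j-1}$ consists of finitely many affine maps, called sheets, whose values are pairwise at least $3a_j$ apart. For each sheet $s$, choose a real-linear isometry $\iota:\mathbb C\to\mathbb R^4$ whose range is orthogonal to the range of the linear part of $s$. Define $F_j$ over $Q$ by replacing $s$ with

$$s+\sigma_j\,\iota P_Q .$$

Elsewhere let $F_j=F_{j-1}$.

Each point moves by at most $a_j$, so points coming from different sheets remain at least $a_j$ apart. By (6), the two points coming from one sheet are at least $a_jw$ apart, where $w$ is evaluated in the rescaled square. On a square of $\mathcal G_{j+1}$ we have $w\ge4r_{j+1}/r_j$, so $a_jw\ge3a_{j+1}$. Such a square also lies inside one triangle, and $a_j\ge3a_{j+1}$. The induction therefore continues.

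Each $F_j$ is continuous, and is a finite union of affine maps on each of finitely many polygons. By orthogonality, the linear part $\ell$ of any of these maps satisfies

$$\|\ell h\|^2\le L_1^2|h|^2\sum_{i\le j}\sigma_i^2 .$$

Since $\sum\sigma_i^2<\infty$, the $F_j$ have a common Lipschitz constant $L\ge2$. They converge uniformly to a compact-valued $L$-Lipschitz map $F$, whose distance from $F_j$ is at most $\sum_{i>j}a_i\le a_j/16$.

On $\mathcal R_Q$, for $Q\in\mathcal G_j$, the points of $F_j$ are at least $a_j/2$ apart, and one turn exchanges the two points coming from each sheet. So (TW) holds with $H=F_j$ and $\Pi$ the identity. ∎

## V. THE SELECTION THEOREMS

**Removing the speed limit.** We assume that

**(H1)** $F$ is an admissible map from $X\times[0,1]$ to a FDNRLS $Y$;

**(H2)** $\mathcal S$ is a σ-compact subset of $L^1([0,1],X)$ that contains all paths of bounded variation.

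By Helly's theorem, the paths of bounded variation form such a set. By the Arzelà–Ascoli theorem, we may add all Hölder arcs, and all arcs with modulus of continuity $O(\omega)$ for any fixed modulus $\omega$.

In the notation of Proposition 3.4, $\Lambda$ is a *variational generator* of $F$ along $(\xi_*,v)$ if $\int_0^1\mu(\delta,t)\,dt=o(\delta)$. This is the $L^1$ fixed-time notion of [1, Definition 3.2].

*Theorem 5.1:* Assume (H1) and (H2).

1. $F$ has an $\mathcal S$-regular selection. Every such selection is IC on $\mathrm{Arc}_k(K)$ for all $k$ and $K$, and almost every point of every arc in $\mathcal S$ is a PAC for it.
2. There is a set $G$ of full measure with the following property. Whenever $t_*\in G$, $x_*\in X$ and $v_*\in F(x_*,t_*)$, the selection can be chosen so that $f(x_*,t_*)=v_*$ and $(x_*,t_*)$ is a PAC.
3. Alternatively, let $\xi_*,v,\Lambda$ be as in Proposition 3.4, with $\Lambda$ a variational generator of $F$. Then the selection can be chosen so that $f(\xi_*(t),t)=v(t)$ and $\Lambda$ is a variational generator of $f$.

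*Proof.* Choose $\varphi$ as in (2), with $D$ finite on the coordinates of all members of $\mathcal S$. By (3), each $\xi\in\mathcal S$ satisfies $\xi(t)\notin W_t$ almost everywhere. So every selection given by Proposition 3.4 is $\mathcal S$-regular.

For part 1, take $\xi_*=0$, $\Lambda=\{0\}$, and $v(t)$ a measurably chosen point of least norm in $F(0,t)$. Then apply Proposition 2.2. Part 3 follows from (4).

For part 2, fix sets $T_l$ as in the definition of admissibility. Let $G$ consist of those $t_*\in(0,1)$ that lie in some $T_l$ for which

$$\frac1\rho\int_{[t_*-\rho,t_*+\rho]\setminus T_l}(1+m_r)\,dt\to0\quad\text{as }\rho\downarrow0,\ \text{for every } r\in\mathbb N. \tag{8}$$

This set has full measure by Lebesgue's differentiation theorem. Take $\xi_*\equiv x_*$, $\Lambda=\{0\}$, and $v(t)$ a measurably chosen point of $F(x_*,t)$ nearest to $v_*$. Put

$$\varepsilon(\beta,t)=\sup_{|x-x_*|\le\beta}\operatorname{dist}(v_*,F(x,t)).$$

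Then $\mu\le2\varepsilon$. By (4), the integrand in (1) is at most $7\varepsilon(4\beta,t)+12\beta^2$ almost everywhere. Now $\varepsilon(4\beta,t)\to0$ as $\beta\to0$ and $t\to t_*$ within $T_l$. Outside $T_l$ it is at most $\|v_*\|+m_r(t)$ for a fixed $r$. So (8) gives (1). ∎

Regularity of a path is preserved by sums and by composition with continuous functions. In particular, for one selection $f$ as above, the fields $f+u(t)$ are co-IBIC for all $u\in L^1$ at once.

**The exact range of paths.** We now assume that

**(H3)** $B$ is a set of measurable real functions on $[0,1]$, stable under addition of constants;

**(H4)** $F^\circ$ is an admissible map such that, for almost every $t$, $F^\circ(\cdot,t)$ has no continuous selection.

For (H4) one can take the map equal to $\{0\}$ for $x_1\le0$, to $\{1\}$ for $x_1\ge1$, and to $\{0,1\}$ in between. If $n\ge2$, one can also take the Lipschitz map $P(x_1,x_2)$, extended by $\{0\}$.

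*Theorem 5.2:* Under (H3) and (H4), the following are equivalent:

(a) some measurable function avoids $B$;

(b) every admissible map has a $B^n$-regular selection;

(c) $F^\circ$ has a $B^n$-regular selection.

*Proof.* If $\varphi$ avoids $B$, then (H3) shows that each $\xi\in B^n$ lies outside $W_t$ almost everywhere. So Proposition 3.4 gives (b). Clearly (b) implies (c).

Let $f$ be as in (c), and discard a null set of times so that $f$ is Borel. The set of $(x,t)$ such that $f(\cdot,t)$ is discontinuous at $x$ equals

$$\bigcup_l\bigcap_i\{(x,t):o_f(x,t;1/i)>1/l\}.$$

It is analytic, and almost all its time sections are nonempty. So there is a path $z$ such that $f(\cdot,t)$ is discontinuous at $z(t)$ for almost every $t$. It follows that $\{z=\xi\}$ is null for every $\xi\in B^n$.

For each $i$, let $Z_i$ have the largest measure among countable unions of sets $\{z_i=\zeta\}$, $\zeta\in B$. Then $\{z_i=\zeta\}\setminus Z_i$ is null for every $\zeta\in B$. The intersection $\bigcap_iZ_i$ is a countable union of sets $\{z=\xi\}$, so it is null. Outside it, put $\varphi(t)=z_i(t)$, where $i$ is the first index with $t\notin Z_i$. This function avoids $B$. ∎

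*Remark 5.3:* By Lusin's theorem, no function avoids $C^0([0,1])$. So, by Proposition 2.2, no selection of $F^\circ$ is integrally continuous on all arcs. The failure occurs already for a smaller class. Menshov's theorem states that every measurable real function agrees, off a set of arbitrarily small measure, with the sum of a uniformly convergent Fourier series (cf. [16]). Thus no selection of $F^\circ$ is regular along all arcs with *uniformly* convergent Fourier series. By Proposition 3.3, every admissible map has a selection that is regular along all arcs with *absolutely* convergent Fourier series. ∎

**The modulus for Lipschitz maps.** A field with an integrably bounded variational generator along $\xi$ satisfies $\Omega_f(\xi,\delta)=O(\delta)$. We ask how close one selection can come to this bound along all arcs at once, assuming that

**(H5)** the values of $F$ lie in the unit ball of $Y$, and each $F(\cdot,t)$ is 1-Lipschitz.

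*Theorem 5.4:*

1. Under (H1), (H2) and (H5), $F$ has a selection such that
$$\Omega_f(\xi,\delta)\le13\,D_\xi\,\delta\log_2(1/\delta)\qquad(\xi\in\mathcal S,\ 0<\delta\le1/2).$$
Here $D_\xi$ is finite, does not depend on $F$ or $Y$, and is at most $n+\sum_i\operatorname{Var}\xi_i$.

2. Let $n=2$. There is $c>0$ such that, for each small $\delta$, some time-independent $F$ satisfying (H5), with $\dim Y\le2\log_2(1/\delta)$, has the following property. Every selection satisfies, for some constant arc $\xi$,
$$\Omega_f(\xi,\delta)\ge c\,\delta\log(1/\delta).$$

3. Let $n=2$ and $Y=\mathbb R^4$. There are $c>0$ and a single time-independent $F$ satisfying (H5) such that, for every selection and every small $\delta$, some constant arc $\xi$ satisfies
$$\Omega_f(\xi,\delta)\ge c\,\delta\,\frac{(\log(1/\delta))^{1/2}}{(\log\log(1/\delta))^{3/2}} .$$

More generally, for the maps in parts 2 and 3, let $S$ assign to each $x$ a function $S(x)\in L^1$ with values in $F(x)$. Then $\|S(x)-S(x')\|_{L^1}$ obeys the same lower bound for some $x,x'$ with $|x-x'|=\delta$.

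*Proof.* For part 1, choose $\varphi$ as in Theorem 5.1 and put $D_\xi=\sum_iD(\xi_i)$. For each dyadic cube $Q$ of level $j\ge0$, choose a measurable $y_Q(t)$ in the value of $F(\cdot,t)$ at the center of $Q_t$. By (H5), this can be done inductively so that, for $j\ge1$, $y_Q$ is within $2^{-j-1}$ of the choice made for the parent of $Q$.

Let $f(x,t)$ be the limit of $y_Q(t)$ along the $t$-cubes containing $x$. Then $f$ is a selection. Its values on one $t$-cube of level $j$ differ by at most $2^{-j}$, and any two of its values differ by at most 2.

Let $A_j$ be the set of times at which the closed $\delta$-ball about $\xi(t)$ is not contained in one $t$-cube of level $j$. By (3), $\operatorname{meas}A_j\le2^{j+1}\delta D_\xi$. With $J=\lceil\log_2(1/\delta)\rceil$, consideration of the first $j$ such that $t\in A_j$ gives

$$o_f(\xi(t),t;\delta)\le\delta+\sum_{j=0}^J2^{1-j}\mathbf 1_{A_j}(t).$$

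Hence $\Omega_f(\xi,\delta)\le\delta+4(J+1)\delta D_\xi$. Since $J+1\le3\log_2(1/\delta)$, part 1 follows.

For the lower bounds, take the maps of Example 4.2 and Proposition 4.3. Extend them by $\{0\}$ and divide by $L$, so that (H5) holds. Apply (7) to $s(x)=L\,S(x)(t)$ and integrate in $t$. The lattice has at most $4\delta^{-2}$ edges, so one of them satisfies

$$\|S(x)-S(x')\|_{L^1}\ge\frac{\delta}{512L}\sum_{j=1}^J\frac{a_j}{r_j},\qquad\text{provided } a_J\ge16L\delta .$$

In Example 4.2, take $J=\lfloor\log_2(1/(16L\delta))\rfloor$. In Proposition 4.3, we have $a_J\ge e^{-CJ\log J}$ for $J\ge2$. So we may take $J$ comparable to $\log(1/\delta)/\log\log(1/\delta)$, and the sum is at least $\sqrt J/\log(J+2)$. This proves the last assertion. Parts 2 and 3 are the case $S(x)=f(x,\cdot)$. ∎

*Remark 5.5:* The map of Proposition 4.3 has no selection of bounded variation on the square. Indeed, averaging (7) over the translates of the lattice shows that $\delta^{-1}\sum_{i=1}^2\int\|s(x+\delta e_i)-s(x)\|\,dx\to\infty$ for every measurable $s$ with $s(x)\in F(x)$.

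Theorem 5.4 determines the optimal order uniformly in $Y$. For $n\ge2$ and a fixed $Y$ of dimension at least 4, it places the best exponent of the logarithm between $1/2$ and $1$. We have not determined that exponent. ∎
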